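\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{dfn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\allowdisplaybreaks

\begin{document}

\title{\bf The price of a coefficient matrix in reduced rank regression with incomplete response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In reduced rank regression with incomplete response, $n$ noisy entries of a bounded $\ell\times p$ matrix $XM^*$ are sampled from an unknown distribution, and the design $X$ has $m$ columns. Mai and Alquier proved that a truncated quasi-posterior mean competes with every coefficient matrix of rank $r$ at the rate $r(m+p)/n$, up to a logarithm. Because of the truncation, their predictor is not of the form $X\hat M$. We show that no predictor of this form has the same guarantee. For a typical Gaussian design with $m<\ell\le e^{cm}$, every $X\hat M$ has worst-case risk at least of order $\min\{1,mp/(n\log(e\ell/m))\}$. This holds even when a rank-two matrix of polynomial norm reproduces $XM^*$ on all the entries that can be sampled, the rank of $M^*$ itself being unrestricted. A ridge regression on the truncated predictions attains this order, plus the low-rank remainder. For the worst design, we also show that the logarithmic dependence on the size of the competitor must become quadratic, until the full-rank rate is reached. In matrix completion, competing with polylogarithmic rank requires an estimator of polynomially large rank.
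\end{abstract}

\section{Introduction}

Reduced rank regression (RRR) explains $p$ responses by $m$ covariates through a coefficient matrix of small rank \cite{izenman}. With complete data, a good approximation of rank $r$ lowers the effective number of parameters from $mp$ to about $r(m+p)$ \cite{bunea}. RRR with missing responses was studied in \cite{luo}. It contains matrix completion, where the classical rates assume a sampling distribution that is known or close to uniform \cite{klt,klopp}.

Mai and Alquier \cite{MA} obtained an oracle inequality for this model with no condition on the sampling distribution. Their predictor is a quasi-posterior mean of $XM$ after its entries are truncated to a bounded interval. Remark 1 of \cite{MA} treats the truncation as a technical device, and recovers a coefficient matrix by regressing the predictions on $X$. Such a matrix is what users of RRR usually want. Following learning theory, we call a predictor of the form $X\hat M$ \emph{proper}, whatever the rank of $\hat M$. Can the oracle inequality be strengthened so that it holds for a proper predictor?

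In this paper, we show that it cannot, and we determine the term that has to be added. Suppose that the rows of $X$ are linearly dependent and satisfy the null space property of order $s\geq4$ from compressed sensing. Then every proper estimator has worst-case risk of order at least $\min(1,sp/n)$ over problems in which a matrix of rank two has zero approximation error. Conversely, for every design, the truncated predictor can be made proper at the cost of a constant factor and an additive term of order $\kappa p/n$, where $\kappa\le m$ is a geometric constant of $X$. For typical Gaussian designs with $m<\ell\le e^{cm}$ rows, both $s$ and $\kappa$ can be taken of order $m/\log(e\ell/m)$, so the two terms match. For example, when $m=p=d$, $\ell=2d$ and $n=d^2$, the truncated predictor has risk $O(d^{-1}\log d)$ on a class where every proper estimator has worst-case risk bounded away from zero.

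These lower bounds concern the oracle inequality. The true matrix need not have low rank, and the low-rank competitor may be large on entries that are never sampled. We quantify the second point: against competitors with entries at most $L$, the best proper rate for the worst design is $\min\{1,L^2r(m+p)/n,mp/n\}$ up to a logarithm, for $2\le r\le\min(m,p)$. In matrix completion every predictor is proper, but a similar obstruction affects the predictors of low rank.

Truncation is classical in distribution-free regression \cite{gyorfi}. The closest lower bounds that we know are for a single response. Shamir \cite{shamir} showed that linear predictors pay for the norm of the competitor, and \cite{vz,mvz} established the advantage of non-linear predictors. We borrow from these works the use of a rare point of high leverage. That device alone gives no polynomial gap here: the model is linear with a bounded regression function, so for one response a proper estimator attains the rate $m/n$ up to a logarithm. Our gap arises because the truncated predictor shares information between responses, while a proper one has to learn the sampling distribution of each response separately. The idea that a proper learner must guess an unseen support appears in classification \cite{dss,bhmz}, and our minimal dependent sets of rows play the part of the hollow stars of \cite{bhmz}. The gap is specific to prediction out of sample, since rank-constrained least squares is nearly optimal in sample for every design \cite{law}.

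Section \ref{sec:model} recalls the model and the oracle inequality. Section \ref{sec:theory} states the lower bounds and the upper bounds that match them. Section \ref{sec:example} examines the estimator of Remark 1 of \cite{MA}. Proofs are given in Appendix \ref{sec:proofs}.

\section{Reduced rank regression with incomplete response}\label{sec:model}

\subsection{Notations}

For a matrix $A$, the largest absolute entry, the Frobenius norm and the operator norm are written $\|A\|_\infty$, $\|A\|_F$ and $\|A\|_{\rm op}$. A pair (row, column) is called a cell. For a distribution $\Pi$ on cells, $\|A\|_{F,\Pi}^2=\sum_{i,j}\Pi_{i,j}A_{i,j}^2$. The restriction of a vector $w$ to a set $S$ is $w_S$, and $A_S$ consists of the rows of $A$ indexed by $S$. The letter $c$ denotes positive absolute constants. The letter $K$ denotes constants that depend at most on the noise parameters $\sigma,\xi$ below. Both may change from line to line.

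\subsection{Model}

The design $X\in\R^{\ell\times m}$ is known and has rank $m$. Its column space is $V\subset\R^\ell$. The data are $n$ i.i.d.\ pairs $(\mathcal I_i,Y_i)$ with
\[
Y_i=(XM^*)_{\mathcal I_i}+\mathcal E_i,\qquad \mathcal I_i\sim\Pi .
\]
Both $M^*\in\R^{m\times p}$ and the distribution $\Pi$ on $\{1,\dots,\ell\}\times\{1,\dots,p\}$ are unknown. We keep the assumptions of \cite{MA}, with their constant $C$ scaled to one.

\begin{assume}\label{as:bounded}
$\|XM^*\|_\infty\le1$.
\end{assume}

\begin{assume}\label{as:noise}
The noise is centered and independent of the positions. For known $\sigma,\xi>0$, it satisfies $\E\mathcal E_i^2\le\sigma^2$ and $\E|\mathcal E_i|^k\le\sigma^2k!\,\xi^{k-2}$ for all $k\ge3$.
\end{assume}

We fix an arbitrary noise law satisfying Assumption \ref{as:noise}. In particular, all our lower bounds hold without noise.

\subsection{Truncated and proper estimators}

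Let $\widehat{XM}$ be the truncated quasi-posterior mean of \cite{MA}. By Theorem 1 of that paper, with its parameter $\delta\le1$ chosen small enough, the following holds with probability at least $1-\varepsilon$. For every $r\ge1$ and every $\bar M$ of rank at most $r$,
\begin{equation}\label{eq:oracle}
\|\widehat{XM}-XM^*\|_{F,\Pi}^2\le2\|X\bar M-XM^*\|_{F,\Pi}^2
+K\,\frac{r(m+p)\log\big(2+\|X\|_F\|\bar M\|_F\sqrt{nmp}\big)+\log(2/\varepsilon)}{n}.
\end{equation}
We test this inequality on problems where its first term vanishes. Our lower bounds therefore apply whatever the leading constant.

\begin{dfn}
For $r,L\ge1$, let $\cP(X,r,L)$ be the set of pairs $(\Pi,M^*)$ that satisfy Assumption \ref{as:bounded} and admit a matrix $\bar M$ with
\[
{\rm rank}(\bar M)\le r,\qquad\|X\bar M\|_\infty\le L,\qquad\|X\bar M-XM^*\|_{F,\Pi}=0 .
\]
The proper minimax risk is
\[
\cR_n(X,r,L)=\inf_{\hat M}\ \sup_{\cP(X,r,L)}\E\|X\hat M-XM^*\|_{F,\Pi}^2,
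\]
where $\hat M$ ranges over all estimators with values in $\R^{m\times p}$, possibly randomized.
\end{dfn}

This risk depends on $X$ only through $V$. Except in Section \ref{sec:example}, we compute $\widehat{XM}$ after orthonormalizing the columns of $X$. Then $\|X\|_F\|\bar M\|_F\le L\sqrt{m\ell p}$, and integrating \eqref{eq:oracle} gives the benchmark
\begin{equation}\label{eq:bench}
\sup_{\cP(X,r,L)}\E\|\widehat{XM}-XM^*\|_{F,\Pi}^2\le K\rho_n(r,L),\qquad
\rho_n(r,L):=\frac{r(m+p)\log(2n\ell pL)}{n}.
\end{equation}

\section{Theoretical analysis}\label{sec:theory}

\subsection{Main results}

Our lower bound requires the rows of $X$ to be dependent, and every dependence to be spread over many rows. The second requirement is the null space property of $X^\intercal$ \cite{fr}.

\begin{assume}\label{as:nsp}
We have $\ell>m$, and there is an integer $s\ge4$ such that $\|w_S\|_1\le\|w_{S^c}\|_1$ whenever $X^\intercal w=0$ and $|S|\le s$.
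\end{assume}

\begin{theorem}\label{th:lower}
Under Assumption \ref{as:nsp}, there is a finite $L_0$, depending only on $X$, such that for all $n,p\ge1$,
\begin{equation}\label{eq:lower}
\cR_n(X,2,L_0)\ge c\min\Big(1,\frac{sp}{n}\Big).
\end{equation}
Moreover, every estimator $\hat M$ satisfies
\[
\sup_{\cP(X,2,L_0)}\mathbb P\Big\{\|X\hat M-XM^*\|_{F,\Pi}^2\ge c\min\Big(1,\frac{sp}{n}\Big)\Big\}\ge1-3e^{-csp/m}.
\]
If $p\le s$, then \eqref{eq:lower} also holds for $\cR_n(X,1,L_0)$.
\end{theorem}

\begin{remark}\label{rk:sumzero}
When $\ell=m$, every predictor is proper and \eqref{eq:bench} bounds $\cR_n$. One more row can remove the whole benefit of low rank. Take $\ell=m+1\ge8$ and $V=\{f:\sum_if_i=0\}$, which is the sum-to-zero coding of one factor. Assumption \ref{as:nsp} holds with $s=\lfloor\ell/2\rfloor$, and the proof gives $L_0\le m$. Thus $\cR_n(X,2,m)\ge c\min(1,mp/n)$.
\end{remark}

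We now give a proper estimator for an arbitrary design. Let $\kappa=\kappa(X)$ be the smallest number for which some $\Phi\in\R^{\ell\times m}$ with column space $V$ satisfies
\begin{equation}\label{eq:kappa}
\|\theta\|_2\le\|\Phi\theta\|_\infty\le\sqrt\kappa\,\|\theta\|_2\qquad\text{for all }\theta\in\R^m .
\end{equation}
This is the squared Banach--Mazur distance from $(V,\|\cdot\|_\infty)$ to Euclidean space. John's theorem \cite{john} gives $\kappa\le m$. Given a predictor $\hat A\in\R^{\ell\times p}$ and positions $\mathcal J_1,\dots,\mathcal J_N$ drawn i.i.d.\ from $\Pi$, define $\tilde M$ by $X\tilde M=\Phi\tilde\Theta$, where
\begin{equation}\label{eq:ridge}
\tilde\Theta=\arg\min_{\Theta\in\R^{m\times p}}\Big\{\sum_{i=1}^N\big(\hat A-\Phi\Theta\big)_{\mathcal J_i}^2+\kappa\|\Theta\|_F^2\Big\}.
\end{equation}
As in model compression \cite{bucilua}, this step fits the predictions and uses no responses.

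\begin{theorem}\label{th:ridge}
Under Assumption \ref{as:bounded}, for every design and every $\hat A$ independent of $\mathcal J_1,\dots,\mathcal J_N$,
\[
\E\|X\tilde M-XM^*\|_{F,\Pi}^2\le10\,\E\|\hat A-XM^*\|_{F,\Pi}^2+\frac{8\kappa(X)\,p}{N+1}.
\]
\end{theorem}

After splitting the sample, \eqref{eq:oracle} therefore holds in expectation for a proper estimator, with larger constants and an extra term of order $\kappa p/n$. For Gaussian designs, such as those simulated in \cite{MA}, this term is optimal.

\begin{corollary}\label{cor:gauss}
Let the rows of $X$ be i.i.d.\ $\mathcal N(0,\Sigma)$ with $\Sigma$ invertible. Assume that $m$ exceeds an absolute constant and that $m<\ell\le e^{cm}$. Put
\[
\Delta_n=\min\Big\{1,\ \frac{mp}{n\log(e\ell/m)}\Big\}.
\]
With probability at least $1-3/m$ on $X$, for all $n,p\ge1$, $r\ge2$ and $L\ge m^5$,
\[
c\,\Delta_n\le\cR_n(X,r,L)\le K\big(\Delta_n+\rho_n(r,L)\big).
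\]
Without noise, the term $\rho_n(r,L)$ can be dropped. If $n'$ further positions are drawn from $\Pi$ and observed without their responses, the same bounds hold with $\Delta_{n+n'}$ in place of $\Delta_n$.
\end{corollary}

The zero predictor has risk at most one. Hence the proper minimax risk is exactly of order $\Delta_n$ as soon as $\min(m,p)\ge r\log(e\ell/m)\log(2n\ell pL)$. In that range it does not depend on the rank of the competitor.

\begin{remark}
The loss comes from not knowing $\Pi$. If $\Pi$ is known, projecting $\widehat{XM}$ onto $\{XM:M\in\R^{m\times p}\}$ for $\|\cdot\|_{F,\Pi}$ gives a proper predictor that is at least as accurate. The last statement of Corollary \ref{cor:gauss} says how many positions are needed to replace this knowledge.
\end{remark}

\subsection{Dependence on the size of the competitor}

The benchmark \eqref{eq:bench} is logarithmic in $L$. For proper estimators and the worst design, the dependence is quadratic until the full-rank rate is reached.

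\begin{theorem}\label{th:L}
Let $n,r,L\ge1$ and put $\Psi=\min\{1,\,L^2r(m+p)/n,\,mp/n\}$.
\begin{enumerate}
\item[(i)] Every design satisfies $\cR_n(X,r,L)\le K\Psi\log(6rn)$.
\item[(ii)] If $m\ge3$ and $2\le r\le\min(m,p)$, then $\cR_n(X,r,L)\ge c\,\Psi$ for some design $X$. This design depends only on $m$ and $L$, and has at most $2m$ rows, each with at most two non-zero entries.
\end{enumerate}
\end{theorem}

When $M^*$ itself has rank at most $r$, part (i) applies with $L=1$. The rate in Corollary 1 of \cite{MA} is thus attainable by a proper estimator, although the oracle inequality is not.

\subsection{Matrix completion}

When $X$ is the identity, truncation preserves properness but can increase the rank. A polynomial increase is unavoidable.

\begin{theorem}\label{th:mc}
There is an absolute constant $\gamma>0$ with the following property. Let $t$ be a large enough integer, $\ell=m=p=d=2^t$, $X=\mathbf I_d$ and $n\ge d$. Every estimator $\hat M$ whose rank is always at most $d^\gamma$ satisfies
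\[
\sup_{\cP(\mathbf I_d,\,t^2,\,d)}\E\|\hat M-M^*\|_{F,\Pi}^2\ge c\min\Big(1,\frac{d^{1+\gamma}}{n}\Big).
\]
\end{theorem}

On the same class, \eqref{eq:bench} bounds the risk of $\widehat{XM}$ by $Kd(\log d)^2(\log n)/n$. We do not claim that the exponent $\gamma$ given by the proof is optimal.

\section{An example: the projected posterior mean}\label{sec:example}

Remark 1 of \cite{MA} proposes $\hat M=(X^\intercal X)^{-1}X^\intercal\widehat{XM}$ and states that $X\hat M=\widehat{XM}$. This identity can fail, because truncation leaves the column space of $X$. Under uniform sampling this is harmless, since $X\hat M$ is then the projection for $\|\cdot\|_{F,\Pi}$. Under other distributions, $X\hat M$ can be inconsistent even when $M^*$ has rank one. The theorems of \cite{MA} do not involve $\hat M$ and are not affected.

\begin{proposition}\label{pr:example}
Let $p=1$, let $\Pi$ be the point mass at $(1,1)$, let the noise be zero, and take
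\[
X=\begin{pmatrix}1&0\\-1/2&1\\-1/2&-1\end{pmatrix},\qquad M^*=\begin{pmatrix}1/2\\0\end{pmatrix}.
\]
With the prior and the tuning of Theorem 1 of \cite{MA}, and $C=1$, the loss $\|X\hat M-XM^*\|_{F,\Pi}^2$ converges to a positive constant as $n\to\infty$.
\end{proposition}

\section{Conclusion}

The oracle inequality of \cite{MA} depends on a predictor that may leave the linear model. For typical Gaussian designs with $m<\ell\le e^{cm}$, returning a coefficient matrix costs an additional term of order $\min\{1,mp/(n\log(e\ell/m))\}$, and ridge regression pays no more. Two questions remain open. One is the optimal extra term for each fixed design, which can be much smaller than $\kappa(X)p/n$, as the identity design shows. The other is the best exponent in Theorem \ref{th:mc}.

\appendix
\section{Appendix: proofs}\label{sec:proofs}

Each lower bound is obtained by averaging the risk over a random pair $(\Pi,M^*)$. We first describe the form that these random pairs share, and collect three further lemmas.

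\subsection{Preliminary results}

A \emph{slot model} consists of finitely many slots $k$, with deterministic masses $\mu_k$ and independent random variables $\omega_k$. Its sampling distribution is
\[
\Pi=\sum_k\mu_k\Pi_k+\Big(1-\sum_k\mu_k\Big)\Pi_0 .
\]
The distribution $\Pi_k$, and the values of $XM^*$ on its support, depend on $\omega_k$ only. The distribution $\Pi_0$, and the values of $XM^*$ on its support, are deterministic. We generate each observation by first choosing a component of this mixture. A slot is \emph{visited} if it is chosen at least once.

\begin{lemma}\label{le:slot}
Let $\mathcal G$ be generated by the chosen components, the data and the randomness of the estimator. Given $\mathcal G$, the variables $\omega_k$ of the unvisited slots are independent and have their original laws. Slot $k$ is visited with probability at most $n\mu_k$.
\end{lemma}

\begin{proof}
The choice of components is independent of $(\omega_k)$. Given this choice, the data are a function of the $\omega_k$ of the visited slots and of independent randomness. The last claim is a union bound.
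\end{proof}

The next lemma is the standard dual form of the null space property \cite{ct,fr}.

\begin{lemma}\label{le:interp}
Under Assumption \ref{as:nsp}, if $|S|\le s$ and $y\in[-1,1]^S$, then some $f\in V$ satisfies $f_S=y$ and $\|f\|_\infty\le1$.
\end{lemma}

\begin{proof}
The map $w\mapsto w_{S^c}$ is injective on $V^\perp$. On its image, the linear form $w_{S^c}\mapsto-\langle y,w_S\rangle$ is bounded by $\|w_{S^c}\|_1$. By the Hahn--Banach theorem, it is represented by some $z\in[-1,1]^{S^c}$. The vector $f=(y,z)$ is orthogonal to $V^\perp$.
\end{proof}

\begin{lemma}\label{le:finite}
Let $\mathcal F$ be a finite set of matrices of the form $XM$, with entries bounded by $C\ge1$. Under Assumptions \ref{as:bounded} and \ref{as:noise}, some proper estimator has risk at most
\[
3\min_{A\in\mathcal F}\|A-XM^*\|_{F,\Pi}^2+KC^2\,\frac{\log(2|\mathcal F|)}{n}.
\]
\end{lemma}

\begin{proof}
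Put $C_1=8(\sigma^2+C^2)$, $C_2=64C\max(\xi,C)$ and $\lambda=n/(2\max(C_1,C_2))$. The proof of Theorem 1 of \cite{MA} shows the following for any prior $\pi$. With probability at least $1-\varepsilon$, the quasi-posterior mean with truncation level $C$ has loss at most
\[
\alpha^{-1}\inf_\rho\Big\{\beta\int\|XM-XM^*\|_{F,\Pi}^2\,\rho({\rm d}M)+2\,{\rm KL}(\rho,\pi)+2\log\frac2\varepsilon\Big\},
\]
where $\lambda/2\le\alpha\le\beta\le3\lambda/2$ for this $\lambda$. Take $\pi$ uniform on $\{M:XM\in\mathcal F\}$ and $\rho$ a point mass, and integrate the tail. The truncation is inactive, so the estimator is proper.
\end{proof}

\begin{lemma}\label{le:fourier}
There are absolute constants $\gamma,K_0>0$ such that the following holds for all large $t$. There are integers $Q\in[2^{\gamma t},e^{t/4}]$, $w_1,\dots,w_t\in[1,Q]$ and $\tau\in[-1,tQ]$ such that, with $F(z)=\sum_iw_iz_i-\tau$, the set $G=\{z\in\{0,1\}^t:|F(z)|=1\}$ is non-empty and
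\[
\max_{a\in\{0,1\}^t}\Big|\sum_{z\in G}F(z)(-1)^{\langle a,z\rangle}\Big|\le\frac{K_0|G|}{Q}.
\]
\end{lemma}

\begin{proof}
Since $F$ takes integer values,
\[
F(z)\mathbf 1_G(z)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{{\rm i}xF(z)}\big(e^{-{\rm i}x}-e^{{\rm i}x}\big)\,{\rm d}x .
\]
We also have $|1\pm e^{{\rm i}u}|/2\le\sqrt{(1+|\cos u|)/2}\le1-\sin^2(u)/8$. Summing over $z$ and using periodicity, we get, for all $a$ and $\tau$,
\[
2^{-t}\Big|\sum_{z\in G}F(z)(-1)^{\langle a,z\rangle}\Big|\le H(w):=\frac4\pi\int_0^{\pi/2}x\prod_{i=1}^t\Big(1-\frac{\sin^2(xw_i)}8\Big)\,{\rm d}x .
\]
Draw the $w_i$ independently and uniformly from $\{1,\dots,Q\}$, where $Q\ge2$. If $\pi/Q\le x\le\pi/2$, then $|\E\cos(2xw_i)|\le1/(Q\sin x)\le1/2$, so $\E\sin^2(xw_i)\ge1/4$. If $x\le\pi/Q$, the values $w_i\le Q/2$ give $\E\sin^2(xw_i)\ge cQ^2x^2$. Hence, for an absolute $c_0\in(0,1]$,
\[
\E H(w)\le\frac4\pi\int_0^{\pi/2}x\,e^{-c_0t\min(1,Q^2x^2)}\,{\rm d}x\le\frac1{c_0tQ^2}+2e^{-c_0t}.
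\]
Take $Q=\lfloor e^{c_0t/4}\rfloor$ and $\gamma=c_0/4$. For large $t$, we have $Q\ge2^{\gamma t}$ and some $w$ satisfies $H(w)\le2/(c_0tQ^2)$. The sum $\sum_iw_iz_i$ takes at most $tQ+1$ values. Let $\tau+1$ be a most frequent one. Then $|G|\ge2^t/(2tQ)$, and the claim holds with $K_0=4/c_0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

\emph{Step 1: a minimal dependence.} Choose a non-zero $w\in V^\perp$ whose support $J$ is minimal for inclusion. Then $|J|\le m+1$, and the elements of $V^\perp$ supported in $J$ are the multiples of $w$. Thus
\begin{equation}\label{eq:circuit}
\{f_J:f\in V\}=\Big\{g\in\R^J:\sum_{i\in J}w_ig_i=0\Big\}.
\end{equation}
Assumption \ref{as:nsp}, applied to the $s$ largest $|w_i|$, gives $|J|\ge2s$. Let $h_1,h_2\in J$ carry the two smallest $|w_i|$, and put $T=J\setminus\{h_1,h_2\}$. Normalize $w$ so that $\|w_T\|_1=1$. Then
\[
s\le|T|\le m,\qquad|w_{h_1}|,|w_{h_2}|\le1/s .
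\]
Define $y\in\R^J$ by $y_i={\rm sign}(w_i)$ on $T$ and $y_{h_1}=y_{h_2}=0$, so that $\sum_{i\in J}w_iy_i=1$. By \eqref{eq:circuit}, for each $a\in\{1,2\}$ some $\bar f_a\in V$ agrees with $y$ on $T\cup\{h_a\}$. Put $L_0=\max_a\|\bar f_a\|_\infty$.

\emph{Step 2: the random problem.} Let $q=s-2\ge s/2$ and $\mu=1/(16\max(n,sp))$. Define a distribution $\nu$ on $T$ by $\nu_i=(|w_i|+1/|T|)/2$. Each column $j$ receives $q+1$ slots of mass $\mu$, each a point mass at a random cell of that column. There are $q$ \emph{ordinary} slots, whose rows have law $\nu$. There is one \emph{special} slot, whose row is $h_{a_j}$ with $a_j$ uniform on $\{1,2\}$. The remaining mass is put on a fixed cell $(i_0,1)$ with $i_0\in T$.

At most $s$ rows carry mass in column $j$. By Lemma \ref{le:interp}, we can choose column $j$ of $XM^*$ in $V$, bounded by one and equal to $y$ on these rows. This defines a slot model. Let column $j$ of $X\bar M$ be $\bar f_{a_j}$. Then $\bar M$ has rank at most two, and $X\bar M=XM^*$ on the support of $\Pi$. So $(\Pi,M^*)\in\cP(X,2,L_0)$ for every outcome.

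\emph{Step 3: many slots are unvisited.} Let $N_1$ and $N_2$ count the observations drawn from special and ordinary slots. They are binomial, with means at most $p/16$ and $pq/16$. The event
\[
\mathcal A=\{N_1<p/4,\ N_2<pq/8\}
\]
has probability at least $1/4$ by Markov's inequality, and at least $1-2e^{-cp}$ by Chernoff's bound. Call a column \emph{open} if its special slot and at least $q/2$ of its ordinary slots are unvisited. On $\mathcal A$, at least $p/2$ columns are open.

\emph{Step 4: the loss in an open column.} Condition on $\mathcal G$, which fixes $\hat M$. To an unvisited slot located at $(i,j)$, attach the variable $\min\{((X\hat M)_{i,j}-y_i)^2,m\}$. Let $Z$ be the sum of these variables. By Lemma \ref{le:slot}, they are conditionally independent. Moreover,
\[
\|X\hat M-XM^*\|_{F,\Pi}^2\ge\mu Z .
\]
Fix an open column $j$ and put $g_i=(X\hat M)_{i,j}-y_i$ for $i\in J$. The column of $X\hat M$ lies in $V$, so $\sum_{i\in J}w_ig_i=-1$. Consequently,
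\[
\sum_{i\in T}|w_i||g_i|\ge\frac12\qquad\text{or}\qquad\max(|g_{h_1}|,|g_{h_2}|)\ge\frac s4 .
\]
In the first case, Jensen's inequality gives $\sum_{i\in T}\nu_ig_i^2\ge1/8$. We also have $\sum_{i\in T}\nu_i\min(g_i^2,m)\ge1/8$, since a single index with $g_i^2\ge m$ already contributes $\nu_im\ge1/2$. The unvisited ordinary slots of the column therefore contribute at least $q/16\ge s/32$ to $\E[Z\mid\mathcal G]$. In the second case, the special slot contributes at least $\frac12\min(s^2/16,m)\ge s/8$.

\emph{Step 5: conclusion.} On $\mathcal A$ we have $\E[Z\mid\mathcal G]\ge sp/64$. The average risk is thus at least $\mu sp/256$, which proves \eqref{eq:lower}. The summands of $Z$ lie in $[0,m]$, so Chernoff's bound gives, on $\mathcal A$,
\[
\mathbb P\{Z<sp/128\mid\mathcal G\}\le e^{-sp/(512m)}.
\]
Since $s\le m$, the bound in probability follows.

Finally, let $p\le s$. Replace the special slots by a single slot of mass $\mu$, spread uniformly over row $h_a$, with $a$ uniform on $\{1,2\}$. All columns of $X\bar M$ now equal $\bar f_a$, so $\bar M$ has rank one. With probability at least $7/16$, this slot is unvisited and $N_2<pq/8$. At least $p/2$ columns are then open. In the second case of Step 4, a column contributes at least $(\mu/p)s^2/32\ge\mu s/32$ to the conditional expected loss. The first case is unchanged, and \eqref{eq:lower} follows as before. \qed

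\subsection{Proof of Theorem \ref{th:ridge}}

We use a leave-one-out argument of the kind found in \cite{fw,mr}. Condition on $\hat A$ and draw one more position $\mathcal J_{N+1}$. Identify $\Theta$ with a vector of $\R^{mp}$ and write $(\Phi\Theta)_{\mathcal J_i}=\langle\psi_i,\Theta\rangle$. By \eqref{eq:kappa}, $\|\psi_i\|_2^2\le\kappa$, and $XM^*=\Phi\Theta^*$ with $\|\Theta^*\|_F^2\le p$.

Let $e_i$ be the residual at $\mathcal J_i$ of the ridge fit to all $N+1$ positions. Let $e_i'$ be the residual at $\mathcal J_i$ of the fit that omits the $i$-th position. The Sherman--Morrison formula gives $e_i'=e_i/(1-H_i)$, where
\[
H_i=\psi_i^\intercal\Big(\sum_{k=1}^{N+1}\psi_k\psi_k^\intercal+\kappa\mathbf I\Big)^{-1}\psi_i\le\frac{\|\psi_i\|_2^2}{\|\psi_i\|_2^2+\kappa}\le\frac12 .
\]
Comparing the minimum of the ridge criterion with its value at $\Theta^*$, we obtain
\[
\sum_{i=1}^{N+1}e_i'^2\le4\sum_{i=1}^{N+1}e_i^2\le4\sum_{i=1}^{N+1}(\hat A-XM^*)_{\mathcal J_i}^2+4\kappa p .
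\]
Each $e_i'^2$ has expectation $\E\|X\tilde M-\hat A\|_{F,\Pi}^2$. Therefore
\[
\E\|X\tilde M-\hat A\|_{F,\Pi}^2\le4\|\hat A-XM^*\|_{F,\Pi}^2+\frac{4\kappa p}{N+1}.
\]
The inequality $(a+b)^2\le2a^2+2b^2$ finishes the proof. \qed

\subsection{Proof of Corollary \ref{cor:gauss}}

Only $V$ matters, so we take $\Sigma=\mathbf I_m$. Write $x_1,\dots,x_\ell$ for the rows of $X$. We use four events.

(a) With probability at least $1-2e^{-cm}$, an $m\times\ell$ Gaussian matrix has the null space property of order $s$, provided that $s\log(e\ell/s)\le cm$ \cite[Chapter 9]{fr}. So Assumption \ref{as:nsp} holds with $s=\lfloor cm/\log(e\ell/m)\rfloor$, for a smaller $c$. Our conditions on $m$ and $\ell$ ensure that $s\ge4$.

(b) By Gaussian concentration, $\max_i\|x_i\|_2\le3\sqrt m$ with probability at least $1-\ell e^{-2m}\ge1-e^{-m}$.

(c) Almost surely, $J=\{1,\dots,m+1\}$ is a minimal dependent set of rows. Let $I\subset J$ have $m$ elements. The norm of a column of $X_I^{-1}$ is the inverse of the distance from one row of $X_I$ to the span of the others. This distance is distributed as $|\mathcal N(0,1)|$. With probability at least $1-2/m$, all these $m(m+1)$ distances exceed $m^{-3}$.

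(d) Half-spaces have VC dimension $m+1$. By the VC bound \cite[Theorem 8.3.23]{vershynin} and the bounded differences inequality, the following holds with probability at least $1-e^{-m}$. The fraction of rows in every half-space is within $K_1\sqrt{m/\ell}$ of its Gaussian measure, where $K_1$ is absolute.

For large $m$, the four events hold together with probability at least $1-3/m$. Run the proof of Theorem \ref{th:lower} with the set $J$ of (c). Then $\bar f_a=XX_I^{-1}y_I$ for $I=T\cup\{h_a\}$, so $L_0\le3\sqrt m\cdot m\cdot m^3\le m^5$. Together with (a), this proves the lower bound.

Next we show that $\kappa(X)\le Km/\log(e\ell/m)$. If $\ell/m$ is below a large absolute constant, this follows from $\kappa\le m$. Otherwise put $u=\frac12\sqrt{\log(\ell/m)}$. For any unit vector $\theta$, the half-space $\{x:\langle x,\theta\rangle\ge u\}$ has measure at least $ce^{-u^2}=c(m/\ell)^{1/4}>K_1\sqrt{m/\ell}$. By (d), it contains a row. So, by (b), $\Phi=X/u$ satisfies \eqref{eq:kappa} with the constant $9m/u^2$.

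For the upper bound, compute $\hat A=\widehat{XM}$ from $\lceil n/2\rceil$ observations. Apply Theorem \ref{th:ridge} to the other positions, and use \eqref{eq:bench}. If $\Delta_n=1$, use the zero predictor instead. Without noise, \eqref{eq:ridge} can be computed from the data with $\hat A=XM^*$, which removes $\rho_n$.

Additional positions can be included in \eqref{eq:ridge}, which gives the upper bound with $\Delta_{n+n'}$. Revealing their responses can only help, which gives the lower bound. \qed

\subsection{Proof of Theorem \ref{th:L}}

(i) Let $A=X\bar M$ have rank at most $r$ and entries at most $L$. Among its columns, choose a basis of its column space with maximal volume. Cramer's rule, after padding with zeros, gives $A=UW$. Here $W\in[-1,1]^{r\times p}$, and the $r$ columns of $U$ lie in the ball $\{f\in V:\|f\|_\infty\le L\}$.

Put $\eta=1/(2rn)$. This ball has an $L\eta$-net of size at most $(3/\eta)^m$, and $[-1,1]$ has an $\eta$-net of size at most $3/\eta$. Replacing $U$ and $W$ by net points changes each entry of $A$ by at most $2rL\eta=L/n$. Keep the products of net points that are bounded by $2L$. They form a set $\mathcal F$ with $\log|\mathcal F|\le r(m+p)\log(6rn)$. Lemma \ref{le:finite} gives the bound $KL^2r(m+p)\log(6rn)/n$.

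Using instead a $1/n$-net of the unit ball of $V$ for each column of $XM^*$ gives $Kmp\log(3n)/n$. The zero predictor gives the bound $1$.

(ii) Let $q=\lfloor(m-1)/2\rfloor\ge m/4$. Write a column of $M$ as $(u,\alpha_1,\dots,\alpha_q,\beta_1,\dots,\beta_q)$. If $m$ is even, there is one more coordinate, which gets its own row and is never used. The other rows of $X$ are a zero row and the linear forms
\[
u+\epsilon\alpha_i\quad\text{and}\quad\frac L2(u+z\beta_i),\qquad1\le i\le q,\quad\epsilon,z\in\{-1,1\}.
\]
We define slots of two kinds, driven by independent uniform signs.

For each $i\le q$ and $j\le p$, there is a slot of the first kind, with mass $\mu_1=1/(16\max(n,qp))$. It lies in column $j$, on the row $u+\epsilon_{ij}\alpha_i$.

A slot of the second kind is indexed by some $i\leq q$ and a set of columns. It has one sign $z$, and is spread uniformly over these columns on the row $\frac L2(u+z\beta_i)$. If $p\le m$, split the columns into $r$ non-empty groups of size at most $2p/r$, and use one slot for each $i\le q$ and each group. If $p>m$, use one slot for each $i\le\min(r-1,q)$ and each single column. In both cases the number $B$ of these slots is at least $r(m+p)/8$. Each has mass $\mu_2=1/(16\max(n,B))$, and together they give each column a mass of at least $B\mu_2/(2p)$. The remaining mass goes to the zero row.

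Column $j$ of $M^*$ has $u=0$, $\beta=0$ and $\alpha_i=\epsilon_{ij}$. Column $j$ of $\bar M$ has $u=1$ and $\alpha=0$. It has $\beta_i=-z$ if a slot of the second kind with index $i$ and sign $z$ covers that column, and $\beta_i=0$ otherwise. Both matrices predict $1$ on slots of the first kind and $0$ on slots of the second kind. Also $\|XM^*\|_\infty\le1$ and $\|X\bar M\|_\infty\le L$. The matrix $\bar M$ has at most $r$ distinct columns if $p\le m$, and at most $r$ non-zero rows if $p>m$. So the problem lies in $\cP(X,r,L)$.

Let $a_j$ and $b_j$ be the masses that the unvisited slots of the two kinds give to column $j$. Let $\hat u_j$ be the first coordinate of column $j$ of $\hat M$. By Lemma \ref{le:slot}, the conditional expected loss in this column is at least
\[
a_j(1-\hat u_j)^2+b_j\frac{L^2}4\hat u_j^2\ge\frac14\min\Big(a_j,\frac{L^2b_j}4\Big).
\]
Each slot is visited with probability at most $1/16$. By Markov's inequality, with probability at least $3/4$ we have both $a_j\ge q\mu_1/2$ and $b_j\ge B\mu_2/(4p)$. Summing over $j$, the average risk is at least $c\min(qp\mu_1,L^2B\mu_2)\ge c\,\Psi$. \qed

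\subsection{Proof of Theorem \ref{th:mc}}

Take $\gamma,K_0,Q,F,G$ from Lemma \ref{le:fourier}. Index rows and columns by $\{0,1\}^t$, and write $\oplus$ for addition modulo two. Put
\[
B_{u,v}=F(u\oplus v),\qquad\Omega=\{(u,v):|B_{u,v}|=1\},\qquad M^*_{u,v}=B_{u,v}\mathbf 1_\Omega(u,v).
\]
Each row of $\Omega$ has $|G|$ cells. The matrix $M^*$ is symmetric, and its eigenvalues are the sums bounded in Lemma \ref{le:fourier}. Hence $\|M^*\|_{\rm op}\le K_0|G|/Q$.

Each row $u$ receives one slot of mass $\mu=1/(16n)$, located at $(u,v_u)$ with $v_u$ uniform. The remaining mass, at least $1/2$, is uniform on $\Omega$. Define
\[
\bar M_{u,v}=B_{u,v}+c_u(B_{u,v}^2-1).
\]
Here $c_u=0$ if $(u,v_u)\in\Omega$, and otherwise $c_u=-b/(b^2-1)$ with $b=B_{u,v_u}$. Then $\bar M=M^*$ on the support of $\Pi$. Since $b$ is an integer, $|c_u|\le1$. Thus $\|\bar M\|_\infty\le3(tQ+1)^2\le d$ for large $t$. For fixed $u$, $B_{u,v}$ is an affine function of $v$. Each row of $\bar M$ is therefore a polynomial of degree at most two in $v$, and ${\rm rank}(\bar M)\le1+t+\binom t2\le t^2$. So the problem lies in $\cP(\mathbf I_d,t^2,d)$.

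Let $U$ be the set of rows whose slot is unvisited. With probability at least $7/8$, we have $|U|\ge d/2$, and then $\|M^*_U\|_F^2\ge d|G|/2$. Work on this event. Put $D=\hat M_U-M^*_U$, and let $D^\Omega$ be $D$ with its entries outside $\Omega$ set to zero. By Lemma \ref{le:slot}, the conditional expected loss is at least
\begin{equation}\label{eq:two}
\frac{\|D^\Omega\|_F^2}{2d|G|}+\frac\mu d\|D\|_F^2 .
\end{equation}
If $\|D^\Omega\|_F\ge\|M^*_U\|_F/2$, the first term is at least $1/16$. Otherwise we compare a correlation with an operator norm, as in sign-rank lower bounds \cite{forster}. Since ${\rm rank}(\hat M)\le d^\gamma\le Q$,
\[
\frac{d|G|}4\le\frac{\|M^*_U\|_F^2}2\le\langle\hat M_U,M^*_U\rangle\le\sqrt Q\,\|\hat M_U\|_F\,\|M^*\|_{\rm op}\le\frac{K_0|G|}{\sqrt Q}\|\hat M_U\|_F .
\]
As $\|M^*_U\|_F\le d$, this gives $\|D\|_F\ge d\sqrt Q/(8K_0)$ for large $t$. The second term of \eqref{eq:two} is then at least $c\,dQ/n\ge c\,d^{1+\gamma}/n$. \qed

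\subsection{Proof of Proposition \ref{pr:example}}

Write $[x]=\max(-1,\min(1,x))$. The quasi-posterior of \cite{MA} has density proportional to
\[
\exp\big\{-\lambda([M_1]-1/2)^2\big\}\,(\tau^2+M_1^2+M_2^2)^{-5/2},
\]
with $\lambda$ of order $n$ and $\tau$ of order $n^{-1/2}$. Fix $\eta\in(0,1/2)$. The prior mass of $\{|M_1-1/2|\le\eta/2\}$ is at least $c_\eta\tau^3$ for some $c_\eta>0$. The posterior mass of $\{|M_1-1/2|>\eta\}$ is thus at most $c_\eta^{-1}\tau^{-3}e^{-3\lambda\eta^2/4}$, which tends to zero.

Given $M_1$, the variable $M_2$ is distributed as $\sqrt{\tau^2+M_1^2}\,Z$, where $Z$ has density proportional to $(1+z^2)^{-5/2}$. By bounded convergence and the symmetry of $Z$,
\[
\widehat{XM}\longrightarrow(1/2,b,b)^\intercal,\qquad b=\E\big([-1/4+Z/2]\big).
\]
The function $x\mapsto\E([x+Z/2])$ vanishes at zero and has derivative $\mathbb P(|x+Z/2|<1)<1$. Hence $b>-1/4$.

The column space of $X$ consists of the vectors whose coordinates sum to zero. The first coordinate of $X\hat M$ therefore tends to $1/2-(1/2+2b)/3$. The loss tends to $(1/2+2b)^2/9>0$. \qed

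\begin{footnotesize}
\begin{thebibliography}{99}
\bibitem{bhmz} O.~Bousquet, S.~Hanneke, S.~Moran and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.
\bibitem{bucilua} C.~Bucilu\u{a}, R.~Caruana and A.~Niculescu-Mizil. Model compression. In \emph{KDD}, 2006.
\bibitem{bunea} F.~Bunea, Y.~She and M.~H. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Ann. Statist.}, 39, 2011.
\bibitem{ct} E.~J. Cand\`es and T.~Tao. Decoding by linear programming. \emph{IEEE Trans. Inform. Theory}, 51, 2005.
\bibitem{dss} A.~Daniely and S.~Shalev-Shwartz. Optimal learners for multiclass problems. In \emph{COLT}, 2014.
\bibitem{forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.}, 65, 2002.
\bibitem{fw} J.~Forster and M.~K. Warmuth. Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.}, 64, 2002.
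\bibitem{fr} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{gyorfi} L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem{izenman} A.~J. Izenman. Reduced-rank regression for the multivariate linear model. \emph{J. Multivariate Anal.}, 5, 1975.
\bibitem{john} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}. Interscience, 1948.
\bibitem{klopp} O.~Klopp. Noisy low-rank matrix completion with general sampling distribution. \emph{Bernoulli}, 20, 2014.
\bibitem{klt} V.~Koltchinskii, K.~Lounici and A.~B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.}, 39, 2011.
\bibitem{law} M.~Law, Y.~Ritov, R.~Zhang and Z.~Zhu. Rank-constrained least-squares: prediction and inference. arXiv:2111.14287, 2021.
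\bibitem{luo} C.~Luo, J.~Liang, G.~Li, F.~Wang, C.~Zhang, D.~K. Dey and K.~Chen. Leveraging mixed and incomplete outcomes via reduced-rank modeling. \emph{J. Multivariate Anal.}, 167, 2018.
\bibitem{MA} T.~T. Mai and P.~Alquier. Optimal quasi-Bayesian reduced rank regression with incomplete response. arXiv preprint, June 2022.
\bibitem{mr} J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. \emph{C. R. Math.}, 360, 2022.
\bibitem{mvz} J.~Mourtada, T.~Va\v{s}kevi\v{c}ius and N.~Zhivotovskiy. Distribution-free robust linear regression. \emph{Math. Stat. Learn.}, 4, 2021.
\bibitem{shamir} O.~Shamir. The sample complexity of learning linear predictors with the squared loss. \emph{J. Mach. Learn. Res.}, 16, 2015.
\bibitem{vz} T.~Va\v{s}kevi\v{c}ius and N.~Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. \emph{Bernoulli}, 29, 2023.
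\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}
\end{footnotesize}

\end{document}
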